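# Typical Minimum Distances of Multi-Edge type LDPC Codes: the Gilbert–Varshamov Bound and the Johnson Radius

Claude

*Autonomous unpublished manuscript*

**Summary.** Punctured variable nodes allow multi-edge type LDPC code ensembles to meet the Gilbert–Varshamov (GV) bound with bounded degrees. We ask whether they allow more. We prove that no binary multi-edge type ensemble exceeds the GV bound in typical minimum distance, the weight at which the growth rate of the average weight distribution turns positive. If an ensemble meets the bound at a relative distance $\delta\in(0,1/2)$, then density evolution on the erasure channel recovers no erased transmitted bits at all. If an ensemble has typical relative distance at least $\delta>0$ and density evolution succeeds at an erasure probability $\epsilon>2\delta$, then its rate is at most
$$1-h_2(\delta)-\epsilon\bigl(1-h_2(\delta/\epsilon)\bigr).$$
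Hence, as ensembles approach the GV bound, their thresholds on the erasure and binary symmetric channels are asymptotically at most the Johnson radius. On the erasure channel, we show that half of this radius is attainable at every rate, and that any fixed fraction less than one is attainable at sufficiently high rates.

## 1. Introduction

Gallager [1] showed that the typical minimum distance of regular low-density parity-check (LDPC) codes tends to the GV distance as the degrees grow at a fixed rate. In the same limit, their threshold under belief propagation (BP) tends to zero.

Structured ensembles balance distance and threshold better. Examples are the protograph codes of [2] and the spatially coupled codes of [3]. The multi-edge type LDPC (MET-LDPC) codes of Richardson and Urbanke [4], [5] contain these designs, and they permit punctured variable nodes.

Puncturing has a real effect on the weight distribution. Hsu and Anastasopoulos [6] used it to meet the GV bound exactly with bounded degrees. Kasai and Sakaniwa [7] pointed out that those ensembles have no BP threshold.

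Kasai, Awano, Declercq, Poulliat and Sakaniwa [8] derived the average weight distribution and its growth rate for every MET-LDPC ensemble, punctured or not. For un-punctured ensembles, they related the slope of the growth rate at zero to the stability condition of density evolution. Their formula suggests the following question. *Over all degree distribution pairs, how small can the growth rate be, and how much larger must it be if BP is to work?*

The earlier converse results that we know have a different scope. For standard irregular ensembles, Di, Richardson and Urbanke [9] exhibited the conflict between capacity and linear distance that comes from degree-two nodes. Pishro-Nik and Fekri [10] bounded the rate of such ensembles with linear distance and a fixed check degree distribution. The rate–distance bounds of [11], [12] apply to individual codes of bounded check degree, and they do not involve the decoder.

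In this paper, we answer the question with a lower bound that is independent of the degrees, the number of edge-types and the number of punctured nodes. At a fixed typical relative distance in $(0,1/2)$, it has three consequences.

- No MET-LDPC ensemble exceeds the GV bound.
- The failure of BP noticed in [7] is shared by every ensemble that meets the bound.
- BP decoding beyond the Johnson radius costs an explicit amount of rate.

These statements concern the ensemble average studied in [8]. They do not bound the minimum distance of each individual code.

Section 2 defines the ensembles, and Section 3 writes the growth rate as a maximum entropy. Section 4 proves the GV limit. Section 5 strengthens it using density evolution. Section 6 constructs ensembles that approach the resulting bound in three regimes.

## 2. Multi-Edge type LDPC Codes

We begin with an example. The code of [6] takes a $(j,k)$-regular LDPC code, punctures all its bits, and transmits equally many sums of $k$ of them. As an MET-LDPC ensemble, it is written
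$$\nu(\mathbf r,\mathbf x)=r_0x_1^jx_2^k+r_1x_3,\qquad \mu(\mathbf x)=\tfrac jk x_1^k+x_2^kx_3 .$$
Here $x_i$ marks an edge of edge-type $i$, $r_0$ a punctured node and $r_1$ a transmitted node.

In general, an ensemble is given by a degree distribution pair
$$\nu(\mathbf r,\mathbf x)=\sum_v\nu_v\,r_{b_v}\mathbf x^{\mathbf d_v},\qquad \mu(\mathbf x)=\sum_c\mu_c\,\mathbf x^{\mathbf d_c},$$
where $\mathbf x^{\mathbf d}=\prod_i x_i^{d_i}$. There are finitely many variable node-types $v$, check node-types $c$ and edge-types $i$. Distinct node-types may have the same degree vector. We set $b_v=1$ for transmitted types and $b_v=0$ for punctured types. The coefficients are positive rationals satisfying
$$\sum_v\nu_vb_v=1,\qquad E_i:=\sum_v\nu_vd_{v,i}=\sum_c\mu_cd_{c,i}>0 .$$

A code $G$ of length $n$ has $n\nu_v$ nodes of type $v$ and $n\mu_c$ nodes of type $c$, each with numbered sockets. For each $i$, the $nE_i$ variable sockets of type $i$ are matched uniformly at random to the $nE_i$ check sockets of that type. The length $n$ runs over the values that make all these numbers integers.

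A codeword is an assignment of bits to all variable nodes that satisfies every check. Its weight is the number of transmitted ones. Let $|G|$ be the number of codewords, and define the *rate* by
$$R:=\limsup_{n\to\infty}\tfrac1n\,\mathbb E\log_2|G| .$$
This is at least the design rate $\sum_v\nu_v-\sum_c\mu_c$. It is also at least the limiting average rate of the transmitted code. Our upper bounds on $R$ therefore apply to both, and they allow redundant checks.

On the binary erasure channel (BEC) with erasure probability $\epsilon$, density evolution [4] starts from $\mathbf q^{(0)}=\mathbf 1$ and iterates
$$p_i^{(L)}=\frac1{E_i}\frac{\partial\nu}{\partial x_i}\bigl((1,\epsilon),\mathbf q^{(L-1)}\bigr),\qquad q_i^{(L)}=1-\frac1{E_i}\frac{\partial\mu}{\partial x_i}\bigl(\mathbf 1-\mathbf p^{(L)}\bigr).$$
After $L$ rounds, the fraction of transmitted bits that are still erased is
$$P_{\rm b}^{(L)}(\epsilon)=\epsilon\sum_v\nu_vb_v\,(\mathbf q^{(L)})^{\mathbf d_v}.$$
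It decreases in $L$ to a limit $P_{\rm b}(\epsilon)$. The BP threshold is $\sup\{\epsilon:P_{\rm b}(\epsilon)=0\}$. We do not require the punctured bits to be recovered.

Logarithms are natural unless a base is shown, and $0\log0=0$. We write $H$ for entropy, $I$ for mutual information and $D$ for divergence. The binary entropy function is $h$, and $h_2=h/\log2$. We often use Gibbs' inequality: for a distribution $\pi$ on a set $\mathcal A$ of binary words and $\mathbf y\ge\mathbf 0$,
$$H(\pi)+\sum_j\pi(a_j=1)\log y_j\le\log\sum_{\mathbf a\in\mathcal A}\mathbf y^{\mathbf a}.\tag{1}$$
Equality holds when $\pi(\mathbf a)\propto\mathbf y^{\mathbf a}$. For one bit, (1) reads $h(\xi)+\xi\log y\le\log(1+y)$.

## 3. Weight Distribution of Multi-Edge type Codes

Let $A(\ell)$ be the average number of codewords of weight $\ell$. In this section, we restate the enumeration of [8] in terms of entropies. The resulting function is known as the Bethe entropy [13].

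A *profile* consists of numbers $\beta_v\in[0,1]$, distributions $\pi_c$ on the even-weight words indexed by the sockets of $c$, and numbers $\xi_i\in[0,1]$, such that
$$E_i\xi_i=\sum_v\nu_vd_{v,i}\beta_v=\sum_c\mu_c\,\mathbb E_{\pi_c}[\text{number of ones on sockets of type }i].\tag{2}$$
Its *weight* is $w=\sum_v\nu_vb_v\beta_v$, and its *entropy* is
$$S=\sum_v\nu_vh(\beta_v)+\sum_c\mu_cH(\pi_c)-\sum_iE_ih(\xi_i).\tag{3}$$
The profiles form a polytope. It contains the zero profile, for which $w=S=0$. These definitions also make sense for real coefficients $\nu_v,\mu_c$. Put
$$\gamma(\omega)=\max_{w=\omega}S,\qquad \Gamma(\omega)=\max_{w\le\omega}S,\qquad S_{\max}=\max S,$$
where an empty maximum is $-\infty$.

**Lemma 1.** *We have $A(\ell)\le e^{n\gamma(\ell/n)+O(\log n)}$. For $\omega>0$,*
$$\lim_{n\to\infty}\frac1n\log\sum_{\ell\le\omega n}A(\ell)=\Gamma(\omega).$$

*Proof.* Every codeword has an empirical profile, for which the numbers $n\nu_v\beta_v$ and $n\mu_c\pi_c(\mathbf a)$ are integers. The average number of codewords with a given such profile is
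$$\prod_v\binom{n\nu_v}{n\nu_v\beta_v}\prod_c\binom{n\mu_c}{(n\mu_c\pi_c(\mathbf a))_{\mathbf a}}\Big/\prod_i\binom{nE_i}{nE_i\xi_i}=e^{nS+O(\log n)}.\tag{4}$$
There are polynomially many such profiles, which gives the upper bounds.

Conversely, a profile with $w\le\omega$ is a limit of rational profiles with $w\le\omega$. A rational profile has integer counts at some length $n_0$. Mix it with the zero profile, giving it the proportion $n_0\lfloor n/n_0\rfloor/n$. The mixture has integer counts at length $n$, so (4) gives the lower bound. ∎

Thus $\gamma$ is the growth rate, and $\Gamma$ is its cumulative version. The *typical relative minimum distance* is
$$\delta_{\rm typ}:=\inf\{\omega\ge0:\gamma(\omega)>0\}.$$
It is often required in addition that $\gamma$ be strictly negative between zero and this point. Our upper bounds do not need that requirement, and our constructions meet it up to the claimed distance.

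Mixing a profile with a small amount of the zero profile shows that
$$\delta_{\rm typ}\ge\delta>0\quad\Longrightarrow\quad\Gamma(\delta)=0.\tag{5}$$

## 4. Asymptotic Analysis

In this section, we compare $\Gamma$ with the growth rate $h(\omega)-(1-R)\log2$ of random linear codes.

Without punctured nodes and degree-one checks, and with the design rate in place of $R$, the comparison is elementary: one gives every variable node the density $\omega$. With punctured nodes, this choice loses $\log2-h(\omega)$ for each of them. Giving them the density $1/2$ may be impossible. For example, it is impossible when $\omega<1/4$ and a check joins one punctured node to two transmitted nodes of density $\omega$. We will let a fixed point theorem choose the densities.

First we recall three standard facts. They are forms of the first Griffiths inequality; see [14] for its use in coding theory.

**Lemma 2.** *Let $\mathcal L$ be a binary linear code, and put $Z(\mathbf y)=\sum_{\mathbf a\in\mathcal L}\mathbf y^{\mathbf a}$, where $0\le y_j\le1$.*

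1. *The corresponding sum over any coset of $\mathcal L$ is at most $Z(\mathbf y)$.*
2. *$Z(\mathbf y)/\prod_j(1+y_j)$ is non-increasing in each $y_j$.*
3. *Under the distribution $\mathbf y^{\mathbf a}/Z(\mathbf y)$, the probability that $a_j=1$ is at most $y_j/(1+y_j)$.*

*Proof.* The MacWilliams identity gives
$$\sum_{\mathbf a\in\mathcal L+\mathbf e}\mathbf y^{\mathbf a}=\frac{\prod_j(1+y_j)}{|\mathcal L^\perp|}\sum_{\mathbf a\in\mathcal L^\perp}(-1)^{\mathbf a\cdot\mathbf e}\prod_j\Bigl(\frac{1-y_j}{1+y_j}\Bigr)^{a_j}.$$
This proves 1 and 2. The probability in 3 equals $y_j\,\partial\log Z/\partial y_j$, so 3 follows from 2. ∎

The next lemma is the main step. Roughly, it says that the density on a set of nodes can be lowered at no greater cost in entropy than if those nodes were independent uniform bits.

**Lemma 3.** *Consider any degree distribution pair, with real coefficients allowed. Let $U$ be a non-empty set of variable node-types, and let $\omega\ge0$. Write $\nu_U=\sum_{v\in U}\nu_v$ and $\beta_U=\nu_U^{-1}\sum_{v\in U}\nu_v\beta_v$. There is a profile with all $\beta_v\le1/2$ for which one of the following holds.*

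- *(a) $w=\omega$ and $S\ge S_{\max}-\nu_U\bigl(\log2-h(\beta_U)\bigr)$.*
- *(b) $w<\omega$ and $S=S_{\max}$.*
- *(c) $w>\omega$ and $\beta_v=0$ for all $v\in U$.*

*Proof.* Fix a profile $(\beta^*,\pi^*,\xi^*)$ of entropy $S_{\max}$. Put
$$m_i=\min(\xi_i^*,1-\xi_i^*),\qquad \theta_i=m_i/(1-m_i).$$
We first construct a new profile, then bound its partition functions, and finally bound its entropy.

*The profile.* For $z_i\in[-1,1]$, $\sigma_i\in[0,1]$ and $t\in[0,1]$, define
$$s_i=\sigma_i\min(1,1-z_i),\qquad u_i=\sigma_i\min(1,1+z_i).$$
Let $t_v=t$ for $v\in U$, and let $t_v=1$ otherwise. Put
$$Z_v=1+t_v\mathbf s^{\mathbf d_v},\qquad \beta_v=t_v\mathbf s^{\mathbf d_v}/Z_v\le1/2 .$$
This is the distribution of Lemma 2 for the repetition code formed by the bit of $v$ and its sockets. Let $\pi_c$ and $Z_c$ be the distribution and the sum of Lemma 2 for the even-weight code at $c$, with $y_j=u_i$ on sockets of type $i$.

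Let $\xi_i^{\rm V}$ and $\xi_i^{\rm C}$ be the two sums in (2), divided by $E_i$. These and $w$ are continuous in $(\mathbf z,\boldsymbol\sigma,t)$, because $Z_v,Z_c\ge1$. Consider the map
$$z_i\mapsto z_i+\xi_i^{\rm V}-\xi_i^{\rm C},\qquad \sigma_i\mapsto\sigma_i+m_i-\xi_i^{\rm V},\qquad t\mapsto t+\omega-w,$$
with each coordinate truncated to its interval. By Brouwer's theorem, it has a fixed point. There, an increment can be positive only at the upper end of its interval, and negative only at the lower end.

If $z_i=1$, then $\xi_i^{\rm V}=0$. If $z_i=-1$, then $\xi_i^{\rm C}=0$. Hence $\xi_i^{\rm V}=\xi_i^{\rm C}=:\xi_i$ in every case, and we have a profile. If $\sigma_i=0$, then $\xi_i=0\le m_i$. Hence, for every $i$,
$$\xi_i=m_i,\qquad\text{or}\qquad \xi_i<m_i\ \text{ and }\ \max(s_i,u_i)=1.\tag{6}$$
Finally, $w<\omega$ forces $t=1$, and $w>\omega$ forces $t=0$. The latter is case (c).

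*The partition functions.* Define
$$\psi_i(y)=\begin{cases}m_i\log y,& \theta_i\le y\le1,\\ \log(1+y)-h(m_i),&0\le y\le\theta_i.\end{cases}$$
Equivalently, $\psi_i(y)=m_i\log\bar y+\log\frac{1+y}{1+\bar y}$, where $\bar y=\max(y,\theta_i)$.

In the profile $(\beta^*,\pi^*,\xi^*)$, complement the bit on every socket whose edge-type has $\xi_i^*>1/2$. Each local distribution keeps its entropy and is now supported on a coset. The density on edge-type $i$ becomes $m_i$. By (1) and part 1 of Lemma 2,
$$\sum_c\mu_c\log Z_c(\bar{\mathbf u})\ge\sum_c\mu_cH(\pi_c^*)+\sum_iE_im_i\log\bar u_i .$$
Part 2 of Lemma 2 lets us pass from $\bar{\mathbf u}$ to $\mathbf u$. It gives
$$\sum_c\mu_c\log Z_c\ge\sum_c\mu_cH(\pi_c^*)+\sum_iE_i\psi_i(u_i).\tag{7}$$
The same argument applies to the variable nodes, passing from $(1,\bar{\mathbf s})$ to $(t_v,\mathbf s)$. It gives
$$\sum_v\nu_v\log Z_v\ge\sum_v\nu_vh(\beta_v^*)+\nu_U\log\frac{1+t}2+\sum_iE_i\psi_i(s_i).\tag{8}$$

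*The entropy.* By the equality case of (1),
$$S=\sum_v\nu_v\log Z_v+\sum_c\mu_c\log Z_c-\nu_U\beta_U\log t-\sum_iE_i\bigl[\xi_i\log(s_iu_i)+h(\xi_i)\bigr].$$
Substituting (7) and (8), and using $h(\xi_i^*)=h(m_i)$, we obtain
$$S\ge S_{\max}+\nu_U\Bigl[\log\frac{1+t}2-\beta_U\log t\Bigr]+\sum_iE_iB_i,\tag{9}$$
where
$$B_i=\psi_i(s_i)+\psi_i(u_i)-\xi_i\log(s_iu_i)+h(m_i)-h(\xi_i).$$

We check that $B_i\ge0$. If $\xi_i=m_i$, then part 3 of Lemma 2 gives $s_i,u_i\ge\theta_i$, so $B_i=0$. Otherwise, (6) gives $\xi_i<m_i$ and $\{s_i,u_i\}=\{1,y\}$ for some $y$. Put $g(\xi)=h(\xi)+\xi\log y$.

- If $y\le\theta_i$, then $B_i=\log(1+y)-g(\xi_i)$, which is non-negative by (1).
- If $y\ge\theta_i$, then $B_i=g(m_i)-g(\xi_i)$. This is non-negative because $g$ increases on $[0,y/(1+y)]$, which contains $[0,m_i]$.

The bracket in (9) is at least $h(\beta_U)-\log2$ by (1), and it is zero when $t=1$. This gives (a) and (b). ∎

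Now take $U$ to be the set of all transmitted types. Then $\nu_U=1$ and $\beta_U=w$, so case (c) cannot occur. Lemma 1 and Jensen's inequality give $S_{\max}\ge R\log2$. Together with (5), this proves the following theorem.

**Theorem 1.** *For every MET-LDPC ensemble and every $0<\omega\le1/2$,*
$$\Gamma(\omega)\ge h(\omega)-(1-R)\log2 .$$
*In particular, if $\delta_{\rm typ}\ge\delta$ and $0<\delta\le1/2$, then $R\le1-h_2(\delta)$.*

## 5. Relation with Density Evolution

In this section, we show that progress of BP forces $\Gamma$ above the growth rate of random linear codes.

**Theorem 2.** *For every MET-LDPC ensemble, if $P_{\rm b}(\epsilon)<2\omega<\epsilon<1$, then*
$$\Gamma(\omega)\ge h(\omega)-(1-R)\log2+\epsilon\bigl(\log2-h(\omega/\epsilon)\bigr).\tag{10}$$

The proof uses the fact that an MET-LDPC ensemble, conditioned on the messages of its own decoder, is again an MET-LDPC ensemble. Similar conditioning underlies the analysis of peeling in [15] and the colored configuration model of [16].

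Draw $G$, erase each transmitted bit with probability $\epsilon$, and run BP for $m$ half-rounds. Variable nodes send in the odd half-rounds, and check nodes send in the even ones. Each message is either "known" or "erased".

The *refined type* of a node consists of its original type, whether it was received from the channel, and the sequence of messages that arrived at each of its sockets. This determines the messages that the node sent. The refined type of a socket consists of its original edge-type and the messages in both directions.

We use the standard concentration theorem behind density evolution [4], [5]. For fixed $m$, the numbers of nodes of each refined type, divided by $n$, converge in probability to their values on the computation tree. On the tree, given the original type and channel status of a node, the sequences arriving at its sockets are independent. The law of each sequence depends only on its direction and on the original edge-type.

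Let $\mathcal C_m$ be the degree distribution pair with these limiting coefficients, omitting the types of coefficient zero. In particular, $\mathcal C_0$ only splits each transmitted type into an erased part and a received part.

**Lemma 4.**

1. *The maximum entropy of a profile of $\mathcal C_m$ is at least $R\log2$.*
2. *Averaging a profile of $\mathcal C_m$ over the messages gives a profile of $\mathcal C_0$ whose entropy is at least as large.*
3. *If a profile of $\mathcal C_m$ has $\beta_v=0$ on all received types, then it has $\beta_v=0$ on every type at which a "known" message has arrived.*

*Proof.* 1. Condition on the refined type of every node. A matching produces these types if and only if it joins only sockets of equal refined type, by induction on the half-rounds. The conditional law of $G$ is therefore that of an MET-LDPC ensemble with the empirical coefficients. Let $\hat S$ be its maximum entropy. By (4) and Jensen's inequality,
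$$\mathbb E\log|G|\le n\,\mathbb E\hat S+O(\log n).$$

Allow coefficients to vanish. The pairs consisting of refined coefficients and a profile satisfying (2) form a compact set, on which $S$ is continuous. So the maximum entropy is bounded and upper semicontinuous in the coefficients. The claim follows from their convergence in probability.

2. It suffices to pass from $\mathcal C_m$ to $\mathcal C_{m-1}$. The local distributions on the side that sends in half-round $m$ are unchanged. Those on the receiving side are averaged over the last messages. This preserves (2).

Take a receiving node of a given type in $\mathcal C_{m-1}$. Let $M_1,\dots,M_k$ be its last messages, and let $Y$ be its local word under the profile. Averaging raises its entropy by $I(Y;M_1,\dots,M_k)$. Since the $M_j$ are independent, this is at least $\sum_jI(Y_j;M_j)$.

Now take a random receiving socket of edge-type $e$ in $\mathcal C_{m-1}$. Let $Y_e$ be its bit and $M_e$ its last message. Let $J_e$ record its position and the type of its node in $\mathcal C_{m-1}$. Then $M_e$ is independent of $J_e$. So the node terms of (3) increase by at least
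$$\sum_eE_e\,I(Y_e;M_e\mid J_e)\ge\sum_eE_e\,I(Y_e;M_e).$$
The subtracted edge term of (3) increases by exactly $\sum_eE_e\,I(Y_e;M_e)$.

3. We show by induction on the half-rounds that $\xi_e=0$ for every refined edge-type $e$ that carries a "known" message. A variable node sends such a message only if it was received or an earlier such message arrived. In both cases $\beta_v=0$. A check node sends one only if "known" messages have arrived at all its other sockets. The bits on those sockets are zero almost surely, so the remaining bit is zero by parity. Finally, $\xi_e=0$ implies $\beta_v=0$ for every type $v$ with a socket of type $e$. ∎

*Proof of Theorem 2.* Choose $L$ with $P_{\rm b}^{(L)}(\epsilon)<2\omega$. Apply Lemma 3 to $\mathcal C_{2L}$, with $U$ the set of received types, so that $\nu_U=1-\epsilon$. In case (c), part 3 of Lemma 4 and $\beta_v\le1/2$ would give $w\le P_{\rm b}^{(L)}(\epsilon)/2<\omega$. So case (c) cannot occur.

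Average the resulting profile, first over the messages and then over the channel status. This gives a profile of the original ensemble with the same weight $w$. By part 2 of Lemma 4, the first step loses no entropy.

For the second step, take a random transmitted node. Let $Y$ be its bit, $V$ its original type and $X$ its channel status. Since $X$ is independent of $V$, the entropy increases by
$$I(Y;X\mid V)\ge I(Y;X)=h(w)-(1-\epsilon)h(\beta_U)-\epsilon h(\beta'),$$
where $\beta'$ is the mean density on the erased transmitted nodes.

In case (a), part 1 of Lemma 4 shows that the final entropy is at least
$$R\log2-(1-\epsilon)\log2+h(\omega)-\epsilon h(\beta').$$
Since $\beta'\le\omega/\epsilon<1/2$, this proves (10).

In case (b), we have $\Gamma(\omega)\ge R\log2$. The right side of (10) has derivative $\log\frac{1-\omega}{\epsilon-\omega}>0$ in $\omega$, and it is at most $R\log2$ at $\omega=\epsilon/2$. So (10) holds again. ∎

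**Theorem 3.** *Let an MET-LDPC ensemble have $\delta_{\rm typ}\ge\delta$, where $0<\delta<1/2$.*

1. *If $P_{\rm b}(\epsilon)<2\delta<\epsilon<1$, then*
$$R\le1-h_2(\delta)-\epsilon\bigl(1-h_2(\delta/\epsilon)\bigr).\tag{11}$$
2. *If $R=1-h_2(\delta)$, then $P_{\rm b}(\epsilon)=\epsilon$ for every $\epsilon\in[0,1]$.*

*Proof.* Part 1 follows from (5) and Theorem 2.

Under the hypothesis of part 2, part 1 shows that $P_{\rm b}^{(L)}(\epsilon)\ge2\delta$ for all $L$ and all $\epsilon\in(2\delta,1)$. The function $P_{\rm b}^{(L)}(\epsilon)/\epsilon$ is a polynomial that is non-decreasing and at most $1$ on $[0,1]$. By continuity, it equals $1$ at $2\delta$. It therefore equals $1$ on $[2\delta,1]$, and hence identically. ∎

The bound extends to any binary-input memoryless symmetric channel $W$. Let $\Lambda$ be its log-likelihood ratio, and put
$$\epsilon_W=1-\mathbb E\tanh^2(\Lambda/2).$$
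We use a known comparison with the BEC. See Roozbehani and Polyanskiy [17] for the general method.

**Theorem 4.** *Let an MET-LDPC ensemble have $\delta_{\rm typ}\ge\delta>0$. Suppose that, under density evolution on $W$, the error probability of the transmitted bits tends to zero. If $2\delta<\epsilon_W<1$, then (11) holds with $\epsilon=\epsilon_W$.*

*Proof.* Follow the quantity $1-\mathbb E\tanh^2(\Lambda/2)$ along the messages. It is linear under mixtures, and at a check node it obeys the BEC rule exactly.

At a variable node, take two independent symmetric messages, conditioned on $|\tanh(\Lambda/2)|$ being $a$ and $b$. If $ab<1$, the quantity for their sum is
$$\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\ge(1-a^2)(1-b^2).$$
If $ab=1$, this lower bound is trivial. By induction, the quantity is at least the corresponding erasure probability on the BEC with $\epsilon=\epsilon_W$. At the final decision, it is at most four times the error probability. Hence $P_{\rm b}(\epsilon_W)=0$, and Theorem 3 applies. ∎

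For the binary symmetric channel with crossover probability $p$, we have $\epsilon_W=4p(1-p)$. Fix $\delta\in(0,1/2)$, and consider ensembles with $\delta_{\rm typ}\ge\delta$ whose rates tend to $1-h_2(\delta)$. Their BP thresholds on the two channels satisfy
$$\limsup\epsilon^{\rm BP}\le2\delta,\qquad \limsup p^{\rm BP}\le\tfrac12\bigl(1-\sqrt{1-2\delta}\bigr).$$
These are the Johnson radii for list decoding binary codes from erasures and from errors. At rate $1/2$ they are about $0.220$ and $0.058$, while the Shannon limits are $0.5$ and about $0.110$.

For comparison with a standard ensemble, the $(3,6)$-regular ensemble has erasure threshold $0.4294$. By (11), every MET-LDPC ensemble of rate $1/2$ with at least this threshold has $\delta_{\rm typ}<0.056$, about half the GV distance.

## 6. Tightness of the Bound

Let $R^*(\epsilon,\delta)$ be the supremum of the rates of MET-LDPC ensembles with $P_{\rm b}(\epsilon)=0$ and $\delta_{\rm typ}\ge\delta$. In this section, we prove the following theorem.

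**Theorem 5.**

1. *If $0<\delta<1/2$ and $\epsilon\le\delta$, then $R^*(\epsilon,\delta)=1-h_2(\delta)$.*
2. *For every $\tau<2$ there is $\delta_0>0$ such that $R^*(\epsilon,\delta)=1-h_2(\delta)$ whenever $0<\delta<\delta_0$ and $\epsilon\le\tau\delta$.*
3. *For fixed $\epsilon\in(0,1)$ and $\delta\to0$, we have $R^*(\epsilon,\delta)=1-\epsilon-\delta\log_2(1/\epsilon)+o(\delta)$.*

Part 2 shows that the constant $2$ in the radius $2\delta$ cannot be lowered. Part 3 shows that (11) is exact to first order at small distances.

The upper bounds follow from Theorems 1 and 3. For part 3, we use
$$h(\delta)-\epsilon h(\delta/\epsilon)=\int_0^\delta\log\frac{1-\omega}{\epsilon-\omega}\,d\omega\ge\delta\log\frac1\epsilon .$$

For the lower bounds, we use un-punctured ensembles in which each edge-type meets only one check node-type. For such ensembles,
$$S=\sum_v\nu_vh(\beta_v)+\sum_c\mu_cT_c,\qquad T_c:=H(\pi_c)-\sum_id_{c,i}h(\xi_i).$$
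The number $-T_c$ is the divergence of $\pi_c$ from independent bits with densities $\xi_i$. Since $\pi_c$ is supported on even-weight words,
$$T_c\le\log\frac{1+\prod_i(1-2\xi_i)^{d_{c,i}}}2\le0.\tag{12}$$
In particular, $S\le h(w)$.

Suppose that $c$ has $k$ sockets, all of one edge-type with density $\xi$, and put $y=k\xi$. Apply (1) with all weights equal to $\sqrt y/k$. The sum on its right side is at most $\cosh\sqrt y\le e^{y/2}$. Also, $kh(\xi)\ge y\log(k/y)+y-y^2/k$. Hence
$$T_c\le\frac y2\log y-\frac y2+\frac{y^2}k.\tag{13}$$

We first remove light codewords by adding a regular code of large degree. This is the familiar device of an outer code, as in [18].

**Lemma 5.** *Suppose that an ensemble of the above kind has design rate $R_0$ and $P_{\rm b}(\epsilon)=0$. Then, for $0<\delta<1/2$,*
$$R^*(\epsilon,\delta)\ge R_0-\Gamma(\delta)/\log2 .$$

*Proof.* Take a rational $\alpha>\Gamma(\delta)/\log2$ and a large $k$ such that $\alpha k$ is an integer. Add a new edge-type, with $\alpha k$ sockets at every variable node and $\alpha n$ new checks of degree $k$. The design rate becomes $R_0-\alpha$, and $P_{\rm b}(\epsilon)$ remains zero.

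A profile of weight $\omega\in(0,\delta]$ now has entropy at most $\min\{h(\omega),\Gamma(\delta)\}+\alpha T$. Here $\Gamma$ refers to the old ensemble, and $T$ to the new checks, for which $y=k\omega$. For large $k$, this entropy is negative in each of three ranges.

- If $y\le1/2$, then (13) and $h(\omega)\le\omega\log(ek/y)$ bound it by $\omega[\log(ek)-(\alpha k/2-1)\log2]$.
- If $1/(2k)\le\omega\le k^{-1/2}$, then (12) bounds it by $h(k^{-1/2})+\alpha\log\frac{1+e^{-1}}2$.
- If $k^{-1/2}\le\omega\le\delta$, then (12) bounds it by $\Gamma(\delta)-\alpha\log2+\alpha e^{-2\sqrt k}$.

Thus the new growth rate is negative on $(0,\delta]$. It is zero at weight zero, because no node is punctured. ∎

*Proof of parts 1 and 3 of Theorem 5.* We use Shokrollahi's right-regular ensembles [19], with an odd check degree $k$. Expand
$$1-(1-q)^{1/(k-1)}=\sum_{j\ge1}a_jq^j,\qquad a_j=\frac1{j(k-1)}\prod_{i=1}^{j-1}\Bigl(1-\frac1{i(k-1)}\Bigr).$$
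Truncate the series at the first point where the sum of its coefficients reaches $\epsilon$. Normalize it to obtain the edge degree distribution $\lambda$. Then $\epsilon\lambda(1-(1-p)^{k-1})<p$ for $0<p\le1$, so $P_{\rm b}(\epsilon)=0$.

Let $\nu_d$ be the fraction of variable nodes of degree $d$, and let $N$ be the number of checks per variable node. Up to the truncation point, $\nu_d$ is proportional to $(k-1)a_{d-1}/d\le1/(d(d-1))$. By dominated convergence, as $k\to\infty$,
$$\sum_{d\ge2}\Bigl|\nu_d-\frac1{d(d-1)}\Bigr|\to0,\qquad N\to\epsilon .$$
Below, $o(1)$ refers to this limit and is uniform over the profiles considered.

For a profile with $w\le\delta$, put $y=k\xi$, so that $Ny=\sum_dd\,\nu_d\beta_d$. By (1), for $0<s,t\le1$,
$$S\le\sum_d\nu_d\log(1+ts^d)-\delta\log t-Ny\log s+NT.\tag{14}$$
Since $k$ is odd, (12) gives $T\le g-\log2$, where $g=\log(1+e^{-2y})$.

For part 1, it suffices to take $\epsilon=\delta$. Choose $t=\delta/(1-\delta)$ and $s=e^{-g}$. Then
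$$\log(1+ts^d)-\delta\log t\le h(\delta)-\delta(1-s^d).$$
Moreover, $1-s=e^{-2y-g}$, $1-s\ge g/(1+g)$ and $g<1$. Hence
$$1\ge\sum_{d\ge2}\frac{1-s^d}{d(d-1)}=(1-s)(1+g+2y)\ge g(1+y).$$
Now (14) gives
$$S\le h(\delta)-N\log2+(N-\delta)\,g(1+y)+o(1)=h(\delta)-N\log2+o(1).$$
Lemma 5, with $R_0=1-N$, proves part 1.

For part 3, only profiles with $S>0$ matter. They satisfy $y>0$ and $h(\delta)+N(g-\log2)>0$. So, for small $\delta$ and all large $k$, we have $y\le y_\delta<1$, where $y_\delta\to0$ as $\delta\to0$.

Choose $s=\sqrt y$ and $t=\epsilon(1-\sqrt{y_\delta})$. The first sum in (14) is at most
$$\frac{ts^2}{2(1-s)}+o(1)\le\frac{\epsilon y}2+o(1).$$
Using (13) for $T$, we obtain $\Gamma(\delta)\le-\delta\log t+o(1)$. Lemma 5 proves part 3. ∎

*Proof of part 2 of Theorem 5.* We may assume that $\epsilon=\tau\delta$ with $1\le\tau<2$. Choose $\kappa\in(0,1)$ and $\zeta$ such that
$$2^{-2(1-\kappa)^2/\tau}<\zeta<\tfrac12 .$$
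Choose an integer $K\ge2$ such that
$$24K(2\zeta)^K\le\kappa^2(1-\kappa)/3,\tag{15}$$
and put $M=K2^{K+2}$. These constants depend only on $\tau$.

Let $k$ be the largest integer with $(1-\epsilon)^k\ge1/2$, and put $N=M/k$. As $\delta\to0$, we have $k\delta\to(\log2)/\tau>1/3$. So, for all sufficiently small $\delta\le1/4$,
$$N\le3M\delta,\qquad \bigl(1-2(1-\kappa)^2\delta\bigr)^k\le\zeta,\qquad \kappa\delta\log\frac{1-\delta}\delta\ge N\log2.\tag{16}$$

For any $J\ge1$, consider the ensemble with edge-types $0,\dots,J$ given by
$$\nu=r_1x_0^{KM}\Bigl(2^{-J}+\sum_{j=1}^J2^{-j}x_j^{2^jM}\Bigr),\qquad \mu=N\,x_0^{Kk}\prod_{j=1}^Jx_j^k .$$
Its design rate is $1-N$.

First, we show that $P_{\rm b}(\epsilon)=0$. Let $p_j$ be the limiting variable-to-check erasure probabilities. Put
$$a=(1-p_0)^{Kk}\prod_{j=1}^J(1-p_j)^k>0,\qquad z=1-a\le e^{-a}.$$
Every limiting check-to-variable erasure probability is at most $z$. Hence $p_j\le\epsilon z^{2^jM}$ for $0\le j\le J$. By concavity of the logarithm, $(1-\epsilon x)^k\ge2^{-x}$ for $x\in[0,1]$. Therefore
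$$\log_2(1/a)\le Kz^M+\sum_{j\ge1}z^{2^jM}.\tag{17}$$

Suppose that $Ma\le1$. At most $\log_2(1/(Ma))$ indices $j\ge1$ have $2^jMa<1$. The other terms of the sum add up to at most $e^{-1}+e^{-2}+e^{-4}+\cdots<1$. Then (17) gives $\log_2M\le K+1$, which is false.

So $Ma>1$ and $z^M\le1/e$. The right side of (17) is then at most $(K+1)z^M$. It follows that $a\ge2^{-K-1}$, and hence $z^{M-1}\le e^{-K}$. We obtain
$$z\le\log_2(1/a)\le(K+1)e^{-K}z .$$
Since $(K+1)e^{-K}<1$, we have $z=0$, and thus $P_{\rm b}(\epsilon)=0$.

Next, we bound the entropy of a profile of weight $\omega\le\delta$. If $\omega\le(1-\kappa)\delta$, then concavity of $h$ and (16) give
$$S\le h(\omega)\le h(\delta)-N\log2 .$$

Suppose instead that $\omega\ge(1-\kappa)\delta$. We have $\xi_0=\omega$, and $\xi_j$ is the density of the variable node-type that has sockets of type $j$. By (12),
$$S\le h(\omega)-N\log2-\sum_{j=1}^J2^{-j}D(\xi_j\|\omega)+N(1-2\omega)^{Kk}\prod_{j=1}^J|1-2\xi_j|^k.\tag{18}$$
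By (16), $(1-2\omega)^k\le\zeta$. Likewise, $|1-2\xi_j|^k\le\zeta$ whenever $|\xi_j-\omega|\le\kappa\omega$. If this holds for every $j$, the last term of (18) is at most $N2^{-J}$.

Otherwise, let $j$ be the first index with $|\xi_j-\omega|>\kappa\omega$. The last term of (18) is at most
$$N\zeta^K2^{1-j}\le24K(2\zeta)^K\,\delta\,2^{-j}.$$
The standard Chernoff estimate gives $D(\xi_j\|\omega)\ge\kappa^2\omega/3\ge\kappa^2(1-\kappa)\delta/3$. By (15), the term $2^{-j}D(\xi_j\|\omega)$ is at least the last term of (18).

Altogether, $\Gamma(\delta)\le h(\delta)-N\log2+N2^{-J}$. Apply Lemma 5 and let $J\to\infty$. ∎

## 7. Conclusion

We proved that no choice of edge-types and punctured nodes takes the typical minimum distance of an MET-LDPC ensemble past the GV bound. At relative distance $\delta\in(0,1/2)$, meeting the bound exactly prevents all progress of density evolution on the transmitted bits over the BEC.

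The largest erasure threshold that is compatible with approaching the bound lies between $\delta$ and $2\delta$. It equals $(2-o(1))\delta$ as $\delta\to0$. We have not determined its exact value at a fixed rate. It also remains open whether the same upper bounds hold for the actual minimum distance of a randomly drawn code, which can exceed the value given by the ensemble average.
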